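\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,xcolor}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gray}[1]{\textcolor{gray}{#1}}

\begin{document}

\title{A Tight Combinatorial Dimension for Learning Optimal Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In revenue maximization from samples, a seller must design a mechanism after seeing only finitely many draws of the buyer's valuation.
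Sample bounds exist for particular kinds of valuations, but there has been no criterion that says which classes of valuations are learnable, or at what rate.
We give such a criterion using a quantity that we call the \emph{envy dimension}: the largest number of buyer types that can be assigned lotteries so that each prefers his own by a given margin.
For every outcome set and every class of valuations whose scale is unknown, it determines the minimax regret up to factors polylogarithmic in the inverse regret.
For example, the FedEx problem with $m$ deadlines has sample complexity $\tilde\Theta(\min\{\sqrt m/\varepsilon^2,1/\varepsilon^3\})$, while optimal pricing of one divisible good for a buyer with concave values cannot be learned from any number of samples.
Lastly, we show that the same dimension characterizes the learnability of optimal Bayesian auctions with any number of independent bidders.
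\end{abstract}

\section{Introduction}

Revenue maximization from samples \citep{cole2014} is a learning problem in which a seller observes $N$ independent valuations from an unknown distribution and then chooses a mechanism for a new buyer.
Her regret is the expected revenue that she loses relative to the optimal mechanism for that distribution.
The problem models pricing from historical data in markets such as advertising, shipping and cloud computing.
Most guarantees against the optimal mechanism assume that a valuation is a single number, or a list of \emph{independent} numbers.
However, a buyer's deadline, preferred quantity and willingness to pay are typically dependent, and his valuation need not have a finite description at all.

The distribution-free formulation instead fixes a class of possible valuations and allows any distribution on that class.
For one item, the minimax regret is of order $N^{-1/2}$ \citep{huang2018}.
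For $m$ correlated items, \citet{dughmi2014} showed that exponentially many samples are needed.
To our knowledge, it has remained open which classes are learnable in general and how many samples each requires.
In classification and regression, these questions are addressed by the VC and fat-shattering dimensions \citep{alon1997}.
In this work, we answer both questions for a single buyer, and the first for any number of buyers.

\begin{table*}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}\toprule
Valuation class & Envy dimension $d(\gamma)$ & Minimax regret & Reference\\ \midrule
\gray{One item} & \gray{$1$} & \gray{$N^{-1/2}$} & \gray{[1]}\\
\gray{$m$ correlated items} & - & \gray{$2^{\Omega(m)}$ samples needed} & \gray{[2]}\\ \midrule
Any class & $d(\gamma)$ & $\sup_{r}\min\{r,\sqrt{r\,d(r^2)/N}\}$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\ \midrule
FedEx, $m$ deadlines & $\min\{m,\lfloor1/\gamma\rfloor\}$ & $\min\{m^{1/4}N^{-1/2},N^{-1/3}\}$ & Theorem \ref{thm:ex}\\
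Single-minded, $m$ items & $\asymp2^m\min\{1,1/(\gamma\sqrt m)\}$ & $(2^mm^{-1/4}/N)^{1/2}$, large $N$ & Theorem \ref{thm:ex}\\
Location in $[0,1]^m$ & $\asymp_m\gamma^{-m}$ & $N^{-1/(2m+1)}$ & Theorem \ref{thm:ex}\\
Linear, dimension $m$ & $\asymp_{\Vc}\gamma^{-(m-1)/2}$ & $N^{-1/\max\{m,2\}}$ & Theorem \ref{thm:ex}\\
Concave, bounded slope & $\exp(\Theta(\gamma^{-1/2}))$ & $1/\log N$ & Theorem \ref{thm:ex}\\
Concave & $\infty$ & not learnable & Theorem \ref{thm:ex}\\ \bottomrule
\end{tabular}}
\caption{Regret of learning an optimal mechanism from $N$ samples, up to constants and powers of the logarithm of the inverse regret.
Earlier results are in \gray{gray}, with [1] for \citet{huang2018} and [2] for \citet{dughmi2014}.}
\label{tbl:comp}
\end{table*}

Our answer comes from splitting a valuation into a \emph{direction}, which says how the buyer ranks lotteries, and a \emph{scale}, which says how much he would pay.
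Optimal mechanisms can be very complicated, but the difficulty of learning them depends only on how well the directions can be told apart without using money.
This can be computed in many settings where the optimal mechanism is unknown.

\paragraph{Contributions}
Table \ref{tbl:comp} lists the rates that we obtain. Specifically:
\begin{itemize}
\item We define the envy dimension and use it to bound the regret of a discounted empirically optimal menu. (Section \ref{sec:upper})
\item We prove a lower bound that matches this for \emph{every} class, up to logarithmic factors that do not involve the size of the class. A class is therefore learnable if and only if its envy dimension is finite at every margin. (Section \ref{sec:lower})
\item We compute the dimension, and hence the minimax regret, of several standard models. (Section \ref{sec:ex})
\item We extend the characterization of learnability to Bayesian incentive compatible auctions with many bidders and arbitrary downward-closed feasibility constraints. (Section \ref{sec:multi})
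\end{itemize}

\paragraph{Related Work}
For single-parameter buyers, nearly tight sample bounds were given by \citet{huang2018} and \citet{guo2019}, and \citet{hanneke2026} recently studied learning curves.
For multi-parameter buyers, one line of work competes with the best mechanism in a restricted family, such as item prices or menus of bounded length \citep{morgenstern2016,balcan2018}.
In this line, \citet{teng2025} obtained a tight bound for item prices and a unit-demand buyer with independent values.
These results control the complexity of a family of mechanisms, whereas we compete with all mechanisms.

A second line of work competes with all mechanisms but restricts the distribution.
\citet{gonczarowski2021} showed that polynomially many samples suffice when valuations are Lipschitz in independent parameters.
\citet{guo2021} gave the bound $O(m/\varepsilon^4)$ for a unit-demand buyer with $m$ independent items, and \citet{brustle2020} treated graphical models.
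We place no condition on the distribution of a buyer's valuation.

Closest to us is \citet{dughmi2014}, which allows arbitrary correlation between items and complements its lower bound with an upper bound based on discretizing lotteries.
It does not determine the rate or characterize learnable classes.
Our algorithm uses a price discount that is attributed to Nisan \citep{balcan2005} and was applied to general screening problems by \citet{madarasz2017}.
Our contribution lies in the dimension and the two matching analyses.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$.
The letters $c,C$ denote positive absolute constants that may change between occurrences.
We write $\asymp$ for equality up to constant factors, with a subscript showing what else the constants may depend on.
In sample bounds, $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ only.

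\paragraph{Problem Setup}
Let $\Oc$ be a measurable set of outcomes that includes a null outcome $\bot$.
A \emph{valuation}, or type, is a measurable function $v:\Oc\to[0,1]$ with $v(\bot)=0$.
A \emph{lottery} $x$ is a distribution on $\Oc$, and $v(x):=\Eb_{o\sim x}v(o)$.
For $q\in[0,1]$, the lottery $qx$ runs $x$ with probability $q$ and otherwise returns $\bot$.
The seller knows a class $\Vc$ that contains the buyer's valuation.

A \emph{mechanism} assigns a lottery $x(v)$ and a price $p(v)\ge0$ to each $v\in\Vc$, subject to incentive compatibility and individual rationality,
\[
v(x(v))-p(v)\ge\max\{0,\ v(x(w))-p(w)\}\qquad\forall v,w\in\Vc .
\]
Its revenue under a distribution $D$ on $\Vc$ is $\Eb_{v\sim D}\,p(v)$, and $\OPT(D)$ is the supremum of the revenue over all mechanisms.
A \emph{menu} is a finite set of pairs $(x,p)$ with $p\in[0,1]$ that contains $(\bot,0)$.
It defines a mechanism in which the buyer maximizes $v(x)-p$, with ties broken toward the higher price.

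A learner maps $N$ independent samples from $D$ to a mechanism, possibly at random.\footnote{As usual, we take all suprema and selections that depend on the sample to be measurable.}
The minimax regret is
\[
R_N:=\inf_{\text{learners}}\ \sup_D\ \big(\OPT(D)-\Eb[\text{revenue of the output under }D]\big).
\]
We make one assumption throughout.

\begin{assumption}\label{ass:scale}
There is a nonempty set $\Tc$ of valuations, called directions, each of which takes the value $1$ at some outcome, such that $\Vc=\{s\theta:\theta\in\Tc,\ s\in[0,1]\}$.
\end{assumption}

\begin{remark}
The assumption says that the seller does not know the scale of the buyer's values, and it leaves $\Oc$ and $\Tc$ arbitrary.
Some such condition is needed for a lower bound.
If the scale were known to be $1$, then offering every outcome at price $1$ would be optimal for every $\Tc$.
\end{remark}

Our results are stated in terms of the following quantities.

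\begin{definition}
For $\gamma\in(0,1]$, the \emph{envy dimension} $d(\gamma)$ is the supremum of the $k$ for which there are directions $\theta_1,\dots,\theta_k\in\Tc$ and lotteries $x_1,\dots,x_k$ with
\begin{equation}\label{eqn:envy}
\theta_i(x_i)\ge\theta_i(x_j)+\gamma\qquad\forall i\ne j .
\end{equation}
The \emph{critical rate} is
\begin{equation}\label{eqn:rho}
\rho_N:=\sup_{0<r\le1}\min\left\{r,\ \sqrt{\frac{r\,d(r^2)}{N}}\right\}.
\end{equation}
\end{definition}

We abbreviate $\rho=\rho_N$ and $\Lambda=\log(e/\rho)$.
Since $d(1)\ge1$, we always have $N^{-1/2}\le\rho\le1$.

\paragraph{Technical Approach}
The buyer's payment is a discontinuous function of his type, so we work with his utility.
The payment is the derivative of the utility with respect to a uniform discount on prices.
Utility functions are easy to cover in terms of a version of \eqref{eqn:envy} that includes prices.
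We then remove the prices by scaling each lottery toward the null outcome by a factor exponential in its price.
This costs a factor of order $\gamma^{-1/2}$ in the dimension, which is the number of scales of one direction that can be separated with margin $\gamma$.
The lower bound recovers the same factor by hiding about $\gamma^{-1/2}$ independent bits along each direction.

\section{Discounted Empirical Menu Algorithm}

\begin{algorithm2e}[t]
\caption{Discounted Empirical Menu (DEM)}
\label{alg:dem}
\DontPrintSemicolon
\KwIn{samples $v_1,\dots,v_N$, critical rate $\rho$}
Let $\epsilon$ be the power of two in $[32\rho\Lambda,64\rho\Lambda)$. If $\epsilon>1/4$, return $\{(\bot,0)\}$.\;
Find a mechanism with revenue at least $\OPT(\hat D)-\rho$ under the empirical distribution $\hat D$.\label{lne:erm}\;
Let $\hat M$ consist of $(\bot,0)$ and the pairs that it assigns to $v_1,\dots,v_N$.\;
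Return the menu $\{(x,(1-\epsilon)p):(x,p)\in\hat M\}$.\;
\end{algorithm2e}

In this section, we analyze the \emph{Discounted Empirical Menu} algorithm (DEM, Algorithm \ref{alg:dem}).
Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section \ref{sec:comp} compares the analysis with earlier ones.

\paragraph{Discounting the Empirical Optimum}
DEM solves the design problem on the sample and then lowers all prices by the same small fraction.
Expensive entries receive the largest discount, which keeps a new buyer from moving to a much cheaper entry than the one bought by similar sampled buyers.
When $\Oc$ is finite, line \ref{lne:erm} is a linear program of size polynomial in $N$ and $|\Oc|$.

\subsection{General Analysis}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:scale} hold.
For every distribution $D$ on $\Vc$, the expected revenue of DEM is at least $\OPT(D)-C\rho_N\log^3(e/\rho_N)$.
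\end{theorem}

The logarithm involves only the rate itself.
In particular, it does not hide the number of outcomes or the logarithm of the dimension.

\subsection{Lower Bound}\label{sec:lower}

The next theorem applies to each class separately, and not only to a worst class of a given dimension.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:scale} hold.
Then $R_N\ge c\,\rho_N/\log(e/\rho_N)$ for all $N\ge1$.
\end{theorem}

\paragraph{Characterization of Learnability}
If $d(\gamma)=\infty$, then $\rho_N\ge\sqrt\gamma$ for all $N$.
Since $d$ is nonincreasing, we also have $\rho_N\le\max\{\sqrt\gamma,\sqrt{d(\gamma)/N}\}$ for every $\gamma$.
This gives the following.

\begin{corollary}
Let Assumption \ref{ass:scale} hold.
Then $R_N\to0$ if and only if $d(\gamma)<\infty$ for every $\gamma\in(0,1]$.
\end{corollary}

To read the theorems as sample bounds, note that for $\varepsilon<1$ we have $\rho_N\le\varepsilon$ exactly when
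\[
N\ \ge\ \frac1{\varepsilon^2}\sup_{\varepsilon^2<\gamma\le1}\sqrt\gamma\,d(\gamma).
\]

\subsection{Comparison with Existing Analyses}\label{sec:comp}

The usual analysis of the discount, as in \citet{gonczarowski2021} and \citet{guo2021}, first approximates utilities to some accuracy $\Delta$.
A discount $\epsilon$ then loses about $\epsilon+\Delta/\epsilon$ in revenue, which is at best of order $\sqrt\Delta$.
When $\Delta$ is a sampling error, such an argument stops at $N^{-1/4}$.

We avoid the square root by using the optimality of the empirical menu.
A discount $\eta$ can only move buyers to entries with higher list prices, and it cannot raise the empirical revenue above the optimum.
Thus, the average list price paid on the sample rises by only $O(\eta+\rho)$.
This bounds a variance at every dyadic $\eta$ and permits a localized chaining argument in the style of \citet{bartlett2005}.

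\section{Rates for Specific Valuation Classes}\label{sec:ex}

In this section, we apply the characterization to the following models.

\paragraph{Model Descriptions}
In an \emph{ordered} model, the non-null outcomes form a finite partially ordered set.
Each element $g$ gives a direction $\theta_g$ that equals $1$ on the outcomes $o\succeq g$ and $0$ elsewhere.
A chain of $m$ delivery speeds is the \emph{FedEx problem} \citep{fiat2016}.
The nonempty subsets of $m$ items, ordered by inclusion, give a \emph{single-minded} buyer \citep{devanur2020}.

In the \emph{location} model, the non-null outcomes are the points of $[0,1]^m$ and the directions are $\theta_z(o)=1-\|z-o\|_\infty$ for $z\in[0,1]^m$.
A class is \emph{linear of dimension $m$} if it spans an $m$-dimensional space of functions and has nonempty interior in that space, as additive valuations on $m$ items do.
In the \emph{concave} model, an outcome is a quantity in $[0,1]$ with $\bot=0$, and the directions are the concave nondecreasing functions with $\theta(0)=0$ and $\theta(1)=1$.

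\paragraph{Regret Analysis}
By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to find the critical rate.

\begin{theorem}\label{thm:ex}
In an ordered model, $d(\gamma)$ is the largest size of a subset that has no chain of more than $1/\gamma$ elements.
Moreover, for $N\ge2$:
\begin{enumerate}
\item For the FedEx problem, $\rho_N\asymp\min\{m^{1/4}N^{-1/2},N^{-1/3}\}$.
\item For a single-minded buyer and $N\ge m^{1/4}2^m$, $\rho_N\asymp(2^mm^{-1/4}/N)^{1/2}$.
\item For the location model, $\rho_N\asymp_m N^{-1/(2m+1)}$. The upper bound holds for any family of directions with $\|\theta_z-\theta_{z'}\|_\infty\le\|z-z'\|_\infty$ for $z,z'\in[0,1]^m$.
\item For a linear class of dimension $m$, $\rho_N\asymp_{\Vc}N^{-1/\max\{m,2\}}$.
\item For the concave model, $d(3/16)=\infty$, so the class is not learnable. If the directions are also required to be $2$-Lipschitz, then $\rho_N\asymp1/\log N$.
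\end{enumerate}
\end{theorem}

The first item gives the sample complexity $\tilde\Theta(\min\{\sqrt m/\varepsilon^2,1/\varepsilon^3\})$ for the FedEx problem.
It grows only as the square root of the number of deadlines, and it stays bounded as that number goes to infinity.

\section{Extension to Multiple Bidders}\label{sec:multi}

\paragraph{Problem Description}
There are $n$ bidders with independent types drawn from distributions $D_1,\dots,D_n$ on $\Vc$.
The seller chooses a vector of outcomes from a set $\Fc\subseteq\Oc^n$, and each bidder values his own coordinate.
We assume that $\Fc$ is closed under replacing coordinates by $\bot$ and contains $(o,\bot,\dots,\bot)$ for every $o\in\Oc$.
The benchmark is the optimal revenue among Bayesian incentive compatible (BIC), interim individually rational auctions with nonnegative payments.

A \emph{sample-based auction} privately draws $2N$ samples from each $D_b$ and charges payments in $[0,1]$.
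It must be exactly BIC and interim individually rational for all $D_1,\dots,D_n$, where the bidders' expectations include the draw of the samples.

\begin{theorem}\label{thm:multi}
Let Assumption \ref{ass:scale} hold.
There is a sample-based auction whose regret is at most
\[
Cn\left(\rho_N\log(e/\rho_N)+\sqrt{n\log(2nN)/N}\right)^{1/2}.
\]
Conversely, if $d(\gamma)=\infty$, then for every $N$, every sample-based auction has worst-case regret at least $c\sqrt\gamma$.
Hence, optimal auctions are learnable if and only if the envy dimension is finite at every margin.
\end{theorem}

\paragraph{Analysis Techniques}
The auction uses the replica--surrogate matching of \citet{hartline2011} and \citet{bei2011}, in the discounted form of \citet{daskalakis2012} and \citet{rubinstein2015}.
Those analyses match each type to an equal or nearby type.
Here, even when the dimension is finite, no two sampled types need be close.
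Instead, we express the weight of the matching through utility functions by linear programming duality.
We do not claim that this rate is tight.

\section{Conclusion}

We showed that the number of samples needed to learn an optimal mechanism for one buyer is determined by a count of strictly envy-free assignments, and that the same count decides learnability for many bidders.
Two questions remain: closing the logarithmic gap between Theorems \ref{thm:upper} and \ref{thm:lower}, and deciding whether the rate $\rho_N$ can be attained with several bidders.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

We begin with a version of the dimension that includes prices.
Let $\bar d(\gamma)$ be the supremum of the $k$ for which there are types $v_i\in\Vc$, lotteries $x_i$ and real numbers $p_i$, for $i\in[k]$, with
\begin{equation}\label{eqn:priced}
v_i(x_i)-p_i\ge v_i(x_j)-p_j+\gamma\qquad\forall i\ne j.
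\end{equation}
The key lemma converts prices into probabilities.

\begin{lemma}\label{lem:prices}
For all $\gamma\in(0,1]$, it holds that $\bar d(\gamma)\le80\,\gamma^{-1/2}\,d(\gamma/200)$.
\end{lemma}
\begin{proof}
Take a family satisfying \eqref{eqn:priced}.
Write $v_i=s_i\theta_i$ with $\theta_i\in\Tc$, and pick outcomes $o_i$ with $\theta_i(o_i)=1$.
Adding the inequalities for $(i,j)$ and $(j,i)$ gives $s_i+s_j\ge2\gamma$.
So at most one index has $s_i<\gamma$, and we discard it.

\textbf{Grouping by scale:}
Group the remaining indices by the $H\in\{1,\frac12,\frac14,\dots\}$ for which $s_i\in(H/2,H]$.
Within one group, let
\[
w_i=\frac{v_i}H,\qquad y_i=\tfrac12x_i+\tfrac12o_i,\qquad \pi_i=\frac{p_i-\min_jp_j}{2H},\qquad g=\frac\gamma{2H}\le\frac12 .
\]
Then $a_i:=w_i(y_i)$ lies in $[1/4,1]$.
Since $v_i(o_j)\le v_i(o_i)$, inequality \eqref{eqn:priced} gives
\begin{equation}\label{eqn:norm}
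0\le w_i(y_j)\le a_i+\pi_j-\pi_i-g\qquad\forall i\ne j.
\end{equation}
Taking a $j$ with $\pi_j=0$ shows that $\pi_i\in[0,1]$ for all $i$.

\textbf{Removing the prices:}
Split the group into at most $\lceil15/\sqrt g\rceil\le16/\sqrt g$ parts, in each of which the $a_i$ differ by at most $\sqrt g/20$.
Fix a part, let $a$ be its largest $a_i$, and define the lotteries $z_i=e^{-\pi_i/a}y_i$.
The function $t\mapsto(a_i+t)e^{-t/a}$ is maximized at $t=a-a_i$.
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get for every real $t$ that
\[
(a_i+t)e^{-t/a}\le ae^{-(a-a_i)/a}\le a_i+\frac{(a-a_i)^2}{2a}\le a_i+\frac g{200}.
\]
We multiply \eqref{eqn:norm} by $e^{-\pi_j/a}\ge e^{-4}$ and apply this bound with $t=\pi_j-\pi_i$ to obtain
\[
w_i(z_j)\le e^{-\pi_i/a}\Big(a_i+\frac g{200}\Big)-e^{-4}g\le w_i(z_i)-\frac g{100}.
\]
Since $\theta_i=(H/s_i)w_i$ with $H/s_i\ge1$, the pairs $(\theta_i,z_i)$ satisfy \eqref{eqn:envy} with margin $g/100\ge\gamma/200$.

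\textbf{Completing the proof:}
Each part has at most $d(\gamma/200)$ indices.
The number of parts is at most $\sum_H16\sqrt{2H/\gamma}\le78/\sqrt\gamma$.
Adding back the discarded index gives the claim.
\end{proof}

Let $\Uc$ be the set of utility functions $u(v)=\max_{(x,p)\in M}(v(x)-p)$ of menus $M$.
These take values in $[0,1]$.
We cover $\Uc$ by reconstructing each $u$ from a few of its values.
The argument is a real-valued form of the closure algorithm \citep{helmbold1990}, combined with random sampling as in \citet{clarkson1995}.

\begin{lemma}\label{lem:cover}
Let $v_1,\dots,v_{2N}\in\Vc$ and $400\rho^2<\gamma\le1$.
There is a set $\Cc_\gamma\subset\Rb^{2N}$ with $\log|\Cc_\gamma|\le CN\rho^2\Lambda^2/\gamma$ such that, for every $u\in\Uc$, the vector $(u(v_i))_i$ is within $\gamma$ of a member of $\Cc_\gamma$ in the sup norm.
\end{lemma}
\begin{proof}
Let $\beta=\gamma/2$.
Since $r=\sqrt{\beta/200}$ exceeds $\rho$, definition \eqref{eqn:rho} gives $d(r^2)\le N\rho^2/r$.
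By Lemma \ref{lem:prices}, $\bar d(\beta)\le1200N\rho^2/\beta$.
Set $K=\min\{2N,\lfloor1200N\rho^2/\beta\rfloor\}$, and note that $K\ge N\rho^2\ge1$.

\textbf{Reconstruction:}
Fix $u\in\Uc$ and let $b_i=\beta\lceil u(v_i)/\beta\rceil$.
For nonempty $I\subseteq[2N]$, define
\[
\hat u_I(i)=\sup_{\text{lotteries }x}\ \min_{j\in I}\big(v_i(x)-v_j(x)+b_j\big).
\]
This vector depends on $u$ only through $(b_j)_{j\in I}$, and it is nonincreasing in $I$.
If $v_i$ selects the entry $(x,p)$, then $b_j\ge v_j(x)-p$ for all $j$, so $\hat u_I(i)\ge u(v_i)$.
We say that $I$ \emph{misses} $i$ if $\hat u_I(i)>b_i+\beta$.
A set never misses its own elements.
If $I$ misses no index, then $u(v_i)\le\hat u_I(i)\le u(v_i)+\gamma$ for all $i$.

\textbf{Leave-one-out bound:}
Let $|J|\ge2$, and consider the indices $i\in J$ that are missed by $J\setminus\{i\}$.
Each of them has a lottery $x_i$ with $v_i(x_i)-v_j(x_i)+b_j\ge b_i+\beta$ for all $j\in J\setminus\{i\}$.
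With $p_i=v_i(x_i)-b_i$, any two such indices $i\ne j$ satisfy
\[
v_j(x_i)-p_i\le b_j-\beta=v_j(x_j)-p_j-\beta .
\]
This is \eqref{eqn:priced}, so there are at most $\min\{2N,\bar d(\beta)\}\le K$ such indices.

\textbf{Choosing $I$:}
Let $A\subseteq[2N]$ have more than $2K$ elements.
Draw a uniform $(2K+1)$-subset $J$ of $A$ and a uniform $i\in J$.
Then $I'=J\setminus\{i\}$ misses $i$ with probability less than $1/2$, and given $I'$, the index $i$ is uniform on $A\setminus I'$.
Hence some $2K$-subset $I'$ of $A$ misses at most half of $A$.

Starting from $A=[2N]$ and $I=\emptyset$, we repeatedly add such an $I'$ to $I$ and keep in $A$ only the indices that $I'$ misses.
Once $|A|\le2K$, we add $A$ to $I$.
By monotonicity, the final set misses no index.
Its size is at most $K':=\min\{2N,\lfloor2K\log_2(4N/K)\rfloor\}$, and $K\le K'\le CK\Lambda$.

\textbf{Completing the proof:}
There are at most $(2eN/K')^{K'}(3/\beta)^{K'}$ choices of $I$ and $(b_j)_{j\in I}$.
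Both $N/K'$ and $1/\beta$ are at most $\rho^{-2}$, so the logarithm of this count is at most $CK\Lambda^2$.
\end{proof}

We next express payments through utilities.
If $\epsilon>1/4$, then $\rho\Lambda>1/256$ and Theorem \ref{thm:upper} is trivial, so we assume that $\epsilon\le1/4$.
For a menu $M$ and $\eta\in[0,1]$, let
\[
u_\eta(v)=\max_{(x,p)\in M}\big(v(x)-(1-\eta)p\big),
\]
and let $p_\eta(v)$ be the largest list price $p$ among the maximizers.
Each $u_\eta$ belongs to $\Uc$.
For $\eta>0$, set $q_\eta=(u_\eta-u_0)/\eta$.
Evaluating each of the two maxima at the maximizer of the other gives
\begin{equation}\label{eqn:sandwich}
0\le p_0\le q_\eta\le p_\eta\le1 .
\end{equation}
Since $u_\eta$ is convex in $\eta$, the quotient $q_\eta$ is nondecreasing in $\eta$.
Let $E=\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$.
We define $g_1=q_1$ and, for the other $\eta\in E$,
\[
g_\eta=q_{2\eta}-q_\eta=\frac{u_{2\eta}-2u_\eta+u_0}{2\eta}.
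\]
All of these functions take values in $[0,1]$, and
\begin{equation}\label{eqn:tele}
q_\epsilon=g_1-\sum_{\eta\in E\setminus\{1\}}g_\eta .
\end{equation}
Let $P$ denote the average over the learner's sample, and $P'$ the average over an independent sample of the same size.

\begin{lemma}\label{lem:dev}
There is an $\alpha\le C\rho\Lambda^2$ such that, with probability at least $1-\rho$, every menu and every $\eta\in E$ satisfy
\[
|(P-P')g_\eta|\le\alpha\sqrt{\frac{(P+P')g_\eta}{\eta}}+\frac{2\epsilon^2}\eta .
\]
\end{lemma}
\begin{proof}
We generate the two samples by drawing $v_1,\dots,v_{2N}$ and letting independent fair coins decide which of $v_i,v_{N+i}$ goes to the learner.
We condition on $v_1,\dots,v_{2N}$ and view all functions as vectors in $\Rb^{2N}$.

\textbf{Approximating from below:}
Fix $\eta\in E$ and a power of two $\delta\in[2\epsilon^2/\eta,1/2]$.
Lemma \ref{lem:cover} applies with $\gamma=\eta\delta/4\ge512\rho^2$.
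Replacing the at most three utilities in $g=g_\eta$ by members of $\Cc_\gamma$ approximates $g$ to within $2\gamma/\eta=\delta/2$.
Subtracting $\delta/2$ and taking the positive part gives a vector $g^\delta$ with
\[
0\le g^\delta\le g\le g^\delta+\delta .
\]
The same holds for $\delta=1$ with $g^1:=0$.
The increment $h=g^\delta-g^{2\delta}$ satisfies $|h|\le\min\{g,2\delta\}$, and so $h^2\le2\delta g$.
As the menu varies, $h$ takes at most $\exp(CN\rho^2\Lambda^2/(\eta\delta))$ values.

\textbf{Bounding the increments:}
For a fixed $h$, Hoeffding's inequality over the coins shows that, with probability at least $1-2e^{-t}$,
\[
|(P-P')h|\le\frac1N\sqrt{2t\sum_{i=1}^N(h_i-h_{N+i})^2}\le\sqrt{\frac{4t\,(P+P')h^2}{N}} .
\]
Take $t=C'N\rho^2\Lambda^2/(\eta\delta)$, which is at least $C'\Lambda^2$.
There are $O(\Lambda^2)$ pairs $(\eta,\delta)$.
For a large enough constant $C'$, a union bound therefore makes the inequality hold for all increments with probability at least $1-\rho$.
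On this event,
\[
|(P-P')h|\le C\rho\Lambda\sqrt{(P+P')g/\eta}.
\]

\textbf{Completing the proof:}
The vector $g$ is the sum of $O(\Lambda)$ increments and a remainder with entries in $[0,2\epsilon^2/\eta]$.
Adding the bounds gives the claim.
\end{proof}

With these lemmas, we can prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We apply the definitions above to the menu $\hat M$.
Since ties favor higher prices, $Pp_0\ge\OPT(\hat D)-\rho$.

\textbf{Localization:}
Let $\eta\in E\setminus\{1\}$.
Discounting $\hat M$ by $2\eta$ gives a mechanism with empirical revenue $(1-2\eta)Pp_{2\eta}$, which cannot exceed $\OPT(\hat D)$.
By \eqref{eqn:sandwich},
\[
Pg_\eta\le Pp_{2\eta}-Pp_0\le2\eta+\rho\le3\eta .
\]
The bound $Pg_\eta\le3\eta$ is trivial for $\eta=1$.

\textbf{Regret guarantee:}
Let $z_\eta=|(P-P')g_\eta|$, so that $(P+P')g_\eta\le6\eta+z_\eta$.
On the event of Lemma \ref{lem:dev},
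\[
z_\eta\le\alpha\sqrt{6+z_\eta/\eta}+\frac{2\epsilon^2}\eta\le\sqrt6\,\alpha+\frac{z_\eta}2+\frac{\alpha^2}{2\eta}+\frac{2\epsilon^2}\eta .
\]
Thus $z_\eta\le5\alpha+(\alpha^2+4\epsilon^2)/\eta$, and
\[
\sum_{\eta\in E}z_\eta\le5\alpha|E|+\frac{2\alpha^2}\epsilon+8\epsilon\le C\rho\Lambda^3 .
\]
By \eqref{eqn:sandwich} and \eqref{eqn:tele}, the revenue of the output on the second sample is
\[
(1-\epsilon)P'p_\epsilon\ge P'q_\epsilon-\epsilon\ge Pp_0-\epsilon-\sum_{\eta\in E}z_\eta\ge\OPT(\hat D)-C\rho\Lambda^3 .
\]
The output is independent of the second sample, so the expectation of the left side is its expected revenue under $D$.
The failure event costs at most $\rho$ in expectation.
Finally, $\Eb\,\OPT(\hat D)\ge\OPT(D)$, because the empirical revenue of each fixed mechanism is unbiased.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

We place a perturbed equal-revenue distribution, of the kind used for one item by \citet{kleinberg2003}, on each direction of an envy-free family.

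Fix $r\in(0,1]$, let $\gamma=r^2$, and take $k$ pairs $(\theta_i,x_i)$ that satisfy \eqref{eqn:envy}.
Pick $o_i$ with $\theta_i(o_i)=1$, and let $y_i=\frac12x_i+\frac12o_i$.
Then $\theta_i(y_i)\in[1/2,1]$, and $\theta_i(y_j)\le\theta_i(y_i)-\gamma/2$ for $j\ne i$.
Setting $w_i=\theta_i/\theta_i(y_i)$, we have
\begin{equation}\label{eqn:rays}
w_i(y_i)=1,\qquad w_i(y_j)\le1-\gamma/2\ \ (j\ne i),\qquad h_i:=\max_ow_i(o)=w_i(o_i)\in[1,2].
\end{equation}
We use the types $tw_i$ with $t\in[1,8]$.
These lie in $16\Vc$, so all values, prices and regrets in this section are to be divided by $16$.
Let $\bar h$ be the average of the $h_i$.

Let $L=\lceil1/r\rceil$, $\omega=1/(6L)$ and $\tau\in(0,1/2]$.
Split $[2/3,1]$ into $L$ cells of length $2\omega$.
For $\xi\in[-1,1]^{k\times L}$, the distribution $D_\xi$ first draws $i\in[k]$ uniformly.
It then draws $Y\in(0,1]$ with density $1+\tau\xi_{i\ell}$ on the left half of cell $\ell$, density $1-\tau\xi_{i\ell}$ on its right half, and density $1$ outside the cells.
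The type is $tw_i$ with $t=\min\{1/Y,8\}$.

Note that $D_\xi$ is affine in $\xi$.
For $s\in[1,8]$, the revenue curve of direction $i$ is
\begin{equation}\label{eqn:curve}
F_i(s):=s\,\Pb(t\ge s\mid i)=1+s\tau\sum_{\ell}\xi_{i\ell}B_\ell(1/s),
\end{equation}
where $B_\ell$ is the tent function of height $\omega$ on cell $\ell$.

\begin{lemma}\label{lem:ray}
Under $D_\xi$, the expected payment of any mechanism, conditioned on $i$, is at most $h_i+3\tau\omega\max_\ell(\xi_{i\ell})_+$.
\end{lemma}
\begin{proof}
On the types $tw_i$, the mechanism is an incentive compatible and individually rational mechanism for the single parameter $t$, with allocation $w_i(x(tw_i))\in[0,h_i]$.
A posted price is optimal in this setting \citep{myerson1981}, so the expected payment is at most $h_i\sup_{s\in[1,8]}F_i(s)$.
The claim follows from \eqref{eqn:curve}, since $h_i\le2$ and $s\le3/2$ whenever $1/s$ lies in a cell.
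\end{proof}

The next lemma shows that a single menu can exploit all of the perturbations at once.

\begin{lemma}\label{lem:menu}
If $\sigma$ is uniform on $\{-1,1\}^{k\times L}$, then $\Eb\,\OPT(D_\sigma)\ge\bar h+\tau\omega/8$.
\end{lemma}
\begin{proof}
Fix $\sigma$.
The map $y\mapsto1/y$ sends cell $\ell$ to an interval $J_\ell\subseteq[1,3/2]$ of length at most $3/(4L)$, and it sends the midpoint of the cell to a point $c_\ell\in J_\ell$.

\textbf{The menu:}
For each $i$, define a measure $\lambda_i$ of total mass $1/2$ as follows.
Put mass $1/4$ at $1$.
For each $\ell$, add mass $1/(4L)$ at $c_\ell$ if $\sigma_{i\ell}=1$, and otherwise split this mass between the endpoints of $J_\ell$ so that its mean is $c_\ell$.
For every $i$ and every atom $s$ of $\lambda_i$, offer the lottery $\lambda_i([1,s])\,y_i$ at the price $\int_{[1,s]}s'\,d\lambda_i(s')$.
We call these the entries of direction $i$.
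Also offer $(\bot,0)$, and offer $(o_j,3)$ for every $j$.

\textbf{Incentives:}
The best utility that type $tw_i$ obtains from the entries of direction $i$ is
\[
\phi_i(t)=\int(t-s)_+\,d\lambda_i(s)\ge0 .
\]
If $t\notin J_\ell$, then cell $\ell$ contributes the same amount to every $\phi_i(t)$.
If $t\in J_\ell$, then its two possible contributions differ by at most $\frac1{4L}\cdot\frac{|J_\ell|}4$, and they agree at the endpoints.
Hence $|\phi_i-\phi_j|\le3/(64L^2)<\gamma/8$.

Every entry of direction $j\ne i$ runs $y_j$ with probability at least $1/4$.
By \eqref{eqn:rays}, it gives type $tw_i$ utility at most $\phi_j(t)-\gamma/8<\phi_i(t)$.
The utility of this type is therefore $\max\{\phi_i(t),th_i-3\}$.

\textbf{Revenue:}
The difference $th_i-3-\phi_i(t)$ is strictly increasing, negative at $3/2$ and positive at $8$.
Let $t_i^*\in(3/2,8)$ be its zero, and let $\lambda_i'$ be $\lambda_i$ with an added mass $h_i-1/2$ at $t_i^*$.
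Then the utility equals $\int(t-s)_+\,d\lambda_i'(s)$, and unless $t$ is an atom of $\lambda'_i$, the payment equals $\int_{[1,t]}s\,d\lambda_i'(s)$.
The law of $t$ has no atoms in $[1,8)$, so the expected payment given $i$ is $\int F_i\,d\lambda_i'$.

By \eqref{eqn:curve}, $F_i\ge1+\tau\omega$ at the points $c_\ell$ with $\sigma_{i\ell}=1$, and $F_i=1$ at all other atoms of $\lambda_i'$.
Thus
\[
\int F_i\,d\lambda_i'\ge h_i+\frac{\tau\omega}{4L}\,|\{\ell:\sigma_{i\ell}=1\}| .
\]
Averaging over $i$ and $\sigma$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\pi=1/(3kL)$ be the probability of one pair $(i,\ell)$, and set
\[
\mu=\min\{1,(N\pi)^{-1/2}\},\qquad\tau=\frac{\mu}{48(3+\log L)} .
\]
Draw $\sigma$ uniformly and give the learner $N$ samples from $D_\sigma$, together with their values of $(i,Y)$.
Let $\hat\sigma$ be the posterior mean of $\sigma$.
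Because $D_\xi$ is affine in $\xi$, the posterior expected revenue of the learner's mechanism is its revenue under $D_{\hat\sigma}$.

\textbf{The posterior:}
Among the samples with direction $i$, let $Z_{i\ell}$ be the number in the left half of cell $\ell$ minus the number in its right half.
The likelihood factors over the pairs $(i,\ell)$, which gives $\hat\sigma_{i\ell}=\tanh(Z_{i\ell}\operatorname{artanh}\tau)$.
Since $\tanh$ is subadditive on $[0,\infty)$, we get $(\hat\sigma_{i\ell})_+\le\tau(Z_{i\ell})_+$.

Given $\sigma$, the variable $Z_{i\ell}$ is a sum of $N$ independent variables in $\{-1,0,1\}$, each with second moment $\pi$ and mean at most $\tau\pi\le\mu\pi$.
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\Eb e^{\mu Z_{i\ell}}\le(1+2\mu^2\pi)^N\le e^2$.
By Jensen's inequality,
\[
\Eb\max_\ell(\hat\sigma_{i\ell})_+\le\frac\tau\mu\log(1+Le^2)\le\frac1{48}.
\]

\textbf{Completing the proof:}
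By Lemma \ref{lem:ray}, the learner's expected revenue is at most $\bar h+\tau\omega/16$.
We compare this with Lemma \ref{lem:menu}, divide by $16$ and use $L\le2/r$ to get
\[
R_N\ge\frac{\tau\omega}{256}\ge\frac{c}{\log(e/r)}\min\left\{r,\sqrt{\frac{rk}N}\right\}.
\]
By \eqref{eqn:rho}, we can choose $r$ and a finite $k\le d(r^2)$ so that the minimum is at least $\rho/2$.
Then $r\ge\rho/2$, and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:ex}}

We use two evaluations of \eqref{eqn:rho}.
First, if $d(\gamma)\asymp\gamma^{-a}$, then $\rho_N\asymp N^{-1/\max\{2,2a+1\}}$.
Second, if $d(\gamma)\asymp W\min\{h,1/\gamma\}$ with $W,h\ge1$, then
\begin{equation}\label{eqn:wh}
\rho_N\asymp\min\left\{1,\ (W/N)^{1/3},\ (W\sqrt h/N)^{1/2}\right\}.
\end{equation}
The upper bound in \eqref{eqn:wh} follows from $r\,d(r^2)\le CW\min\{\sqrt h,1/r\}$.
The lower bound follows by taking $r=\min\{1,\max\{h^{-1/2},(W/N)^{1/3}\}\}$.

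\textbf{Ordered models:}
Suppose that $k\ge2$ directions $\theta_{g_i}$ satisfy \eqref{eqn:envy}.
The $g_i$ are then distinct, and $a_i:=\theta_{g_i}(x_i)\in[\gamma,1]$.
If $g_i\prec g_j$, then $\theta_{g_i}\ge\theta_{g_j}$ pointwise, so $a_i\ge a_j+\gamma$.
Hence no chain among the $g_i$ has more than $1/\gamma$ elements, which is also true when $k=1$.

Conversely, take a subset with no such chain, and let $\ell(g)$ be the size of its longest chain with top element $g$.
Give direction $\theta_g$ the outcome $g$ with probability $1-(\ell(g)-1)\gamma\ge\gamma$, and $\bot$ otherwise.
This direction has positive value for the lottery of another element $g'$ only if $g'\succ g$, in which case $\ell(g')\ge\ell(g)+1$.
So \eqref{eqn:envy} holds.

\textbf{Items 1 and 2:}
For a chain, we apply \eqref{eqn:wh} with $W=1$ and $h=m$.
By \citet{erdos1945}, the largest family of subsets of $[m]$ with no chain of more than $j$ sets has size equal to the sum of the $j$ largest binomial coefficients.
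This is $\asymp2^m\min\{1,j/\sqrt m\}$, and excluding the empty set does not change the order.
We apply \eqref{eqn:wh} with $W=2^m/\sqrt m$ and $h=\sqrt m$.

\textbf{Item 3:}
Adding \eqref{eqn:envy} for $(i,j)$ and $(j,i)$ shows that
\begin{equation}\label{eqn:pack}
\|\theta_i-\theta_j\|_\infty\ge\gamma .
\end{equation}
The parameters are thus $\gamma$-separated, and $d(\gamma)\le(1+1/\gamma)^m$.
In the location model, take a grid of spacing $\gamma$ and give each grid point $z$ the outcome $z$.
This shows that $d(\gamma)\ge\gamma^{-m}$.

\textbf{Item 4:}
Here, constants may depend on $\Vc$.
Identify the span of $\Vc$ with $\Rb^m$, with Euclidean norm $|\cdot|$ and unit ball $\mathbb B$.
Then $|\theta|\asymp1$ on $\Tc$.
Each lottery acts as a linear functional and so is represented by a vector.
These vectors form a bounded convex set that contains $0$ and spans $\Rb^m$, so this set contains a ball $z+\kappa\mathbb B$.
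Write $n_i=\theta_i/|\theta_i|$.

The lotteries $x_i=z+\kappa n_i$ give $\theta_i(x_i)-\theta_i(x_j)=\kappa|\theta_i|\,|n_i-n_j|^2/2$.
The available unit vectors include an open subset of the sphere, so $d(\gamma)\ge c\gamma^{-(m-1)/2}$.

Conversely, \eqref{eqn:envy} implies that
\[
|(x_i+n_i)-(x_j+n_j)|^2\ge4\langle n_i-n_j,x_i-x_j\rangle\ge c\gamma .
\]
Each point $x_i+n_i$ maximizes $\langle n_i,\cdot\rangle$ over the convex body $\mathrm{conv}\{x_j\}+\mathbb B$, so it lies on the boundary.
As in \citet{dudley1974}, this boundary is the image of an enclosing sphere of bounded radius under the nearest-point map, which is $1$-Lipschitz.
Hence $d(\gamma)\le C\gamma^{-(m-1)/2}$.

\textbf{Item 5:}
Fix any $k$.
For $i\in[k]$, let $a_i=8^{-k-i}$ and $b_i=8^{-k+i}$, let $x_i$ be uniform on $\{a_i,b_i\}$, and let
\[
\theta_i(q)=\tfrac12\min\{q/a_i,1\}+\tfrac12\min\{q/b_i,1\}.
\]
Then $\theta_i(x_j)$ is the average of the four numbers $\min\{q/t,1\}$ with $q\in\{a_j,b_j\}$ and $t\in\{a_i,b_i\}$.
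Each of these equals $1$ if $q\ge t$ and is at most $1/8$ otherwise.
The intervals $[a_i,b_i]$ are strictly nested, so $q\ge t$ holds for three of the pairs when $j=i$ and for two when $j\ne i$.
The margin is therefore at least $3/4-9/16=3/16$.

Now suppose that the directions are $2$-Lipschitz.
Bounded concave $2$-Lipschitz functions on $[0,1]$ have sup-norm covers of radius $\gamma$ and size $\exp(C\gamma^{-1/2})$ \citep{bronshtein1976}.
By \eqref{eqn:pack}, $\log d(\gamma)\le C\gamma^{-1/2}$.

For the converse, split $[0,1]$ into $n$ equal cells and let $f(q)=q+q(1-q)/2$.
For $T\subseteq[n]$, let $\theta_T$ interpolate $f$ linearly at all cell endpoints and at the midpoints of the cells in $T$.
Let $x_T$ choose a uniform cell, and return its midpoint if the cell is in $T$ and a random endpoint otherwise.
Then $\theta_T(x_T)-\theta_T(x_{T'})=|T\setminus T'|/(8n^3)$.
For large $n$, Hoeffding's inequality applied to random sets gives $e^{cn}$ sets with $|T\setminus T'|\ge n/8$ for all ordered pairs.
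Thus $d(1/(64n^2))\ge e^{cn}$.
It follows that $\log d(r^2)\asymp1/r$ for small $r$, and so $\rho_N\asymp1/\log N$. \qed

\section{Proof of Theorem \ref{thm:multi}}

Let $\zeta=\sqrt{2n\log(2nN^3)/N}$ and $\eta=\min\{1,\sqrt{\rho\Lambda+\zeta}\}$.
The first $N$ samples $s_{b1},\dots,s_{bN}$ from $D_b$ are the \emph{surrogates} of bidder $b$.

\textbf{Choosing a template:}
A \emph{template} is a randomized map $A:[N]^n\to\Fc$ together with prices $p_{bj}\in[0,1]$.
Let $x_{bj}$ be the lottery that $A$ gives bidder $b$ when his index is $j$ and the other indices are independent and uniform.
The value of the template is $\sum_b\bar p_b$, where $\bar p_b=\frac1N\sum_jp_{bj}$.
The template is \emph{valid} if
\begin{equation}\label{eqn:valid}
s_{bj}(x_{bj})-p_{bj}\ge\max\{0,\ s_{bj}(x_{bl})-p_{bl}\}-\zeta\qquad\forall b,j,l .
\end{equation}
The template that allocates and charges nothing is valid.
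We choose a valid template whose value is within $1/N$ of the supremum.

Any benchmark auction yields a template if we run it on the surrogates and use its true interim payments as prices.
The expected value of this template is the revenue of the auction.
Given the surrogates of $b$, the number $s_{bj}(x_{bl})$ is an unbiased estimate of the true interim value to type $s_{bj}$ of reporting $s_{bl}$.
Each of the other $(n-1)N$ surrogates changes it by at most $1/N$.
By McDiarmid's inequality, it deviates from its mean by more than $\zeta/2$ with probability at most $1/(nN^3)$.
So this template is valid with probability at least $1-1/N$.
The chosen template therefore has expected value at least the benchmark minus $(n+1)/N$.

\textbf{The auction:}
For each bidder $b$, insert his report at a uniformly random position among $N-1$ fresh samples from $D_b$.
This gives a list of \emph{replicas} $v_1',\dots,v_N'$.
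Run the VCG mechanism for the matching market in which replica $i$ has value $v_i'(x_{bj})-(1-\eta)p_{bj}$ for index $j$, and value $0$ for being unmatched.
Extend the matching to a bijection by a fixed rule, and give the bidder the index of his replica.

We then run $A$ on these indices.
A bidder whose replica was unmatched receives $\bot$ and pays nothing.
A bidder who was matched to $j$ receives his outcome from $A$, and pays $(1-\eta)p_{bj}$ plus his VCG price.

For a truthful bidder, the list of replicas is an i.i.d.\ sample that is independent of his position.
Given the surrogates, the indices of truthful bidders are therefore independent and uniform.
It follows that a bidder who is matched to $j$ faces exactly the lottery $x_{bj}$.
The auction thus inherits BIC and interim individual rationality from VCG, and its payments lie in $[0,1]$.

\textbf{Regret guarantee:}
Fix a bidder and drop the subscript $b$.
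Let $P$ and $P'$ denote averages over his surrogates and replicas, and let $\Delta=\sup_{u\in\Uc}|(P-P')u|$.
Symmetrization and Dudley's chaining bound, applied to the covers of Lemma \ref{lem:cover} at the powers of two $\gamma\in(400\rho^2,1]$, give
\[
\Eb\Delta\le C\rho^2+C\sum_\gamma\gamma\sqrt{\rho^2\Lambda^2/\gamma}\le C\rho\Lambda .
\]
For $a\in[0,1]$, let $NW'_a$ be the maximum weight of a partial matching of replicas to indices under the weights $v_i'(x_j)-(1-a)p_j$.
Define $W_a$ in the same way with surrogates in place of replicas.
By linear programming duality,
\[
W'_a=\min_{c_1,\dots,c_N\ge0}\Big(P'u_{a,c}+\frac1N\sum_jc_j\Big),\qquad u_{a,c}(v)=\max_j\big(v(x_j)-(1-a)p_j-c_j\big)_+ ,
\]
and the same holds for $W_a$ with $P$.
Each $u_{a,c}$ is in $\Uc$, since entries priced above $1$ can be dropped.
Hence $|W_a-W_a'|\le\Delta$.

Let $Q=\frac1N\sum_j(s_j(x_j)-p_j)$.
The identity matching gives $W_\eta\ge Q+\eta\bar p$, while \eqref{eqn:valid} gives $W_0\le Q+\zeta$.
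The matching used by the auction has weight $NW'_\eta$ at $a=\eta$ and at most $NW_0'$ at $a=0$.
Therefore,
\[
\frac1N\sum_{j\text{ matched}}p_j\ge\frac{W'_\eta-W'_0}\eta\ge\bar p-\frac{2\Delta+\zeta}\eta .
\]
The bidder's expected payment is thus at least $\Eb\bar p-\eta-(2\Eb\Delta+\zeta)/\eta$.
Summing over the bidders gives the stated bound.

\textbf{Necessity:}
Suppose that $d(\gamma)=\infty$.
Give bidders $2,\dots,n$ the zero valuation, so that they pay nothing.
Give bidder $1$ the distribution $D_\sigma$ of Appendix \ref{apx:lower}, with $r=\sqrt\gamma$, $\tau=1/2$ and any $k$, and use the units of that appendix.
Averaging a sample-based auction over its samples from $D_\xi$ gives a mechanism $M_\xi$ for bidder $1$.

Let $\sigma^{(i)}$ be $\sigma$ with its $i$th row set to zero.
The distributions $D_\sigma$ and $D_{\sigma^{(i)}}$ are within $1/k$ in total variation.
So the payments of $M_\sigma$ and $M_{\sigma^{(i)}}$ differ by at most $16\cdot2N/k$ at every report.
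The mechanism $M_{\sigma^{(i)}}$ does not depend on row $i$, and averaging over that row makes the law of $t$ given $i$ the unperturbed one.
By Lemma \ref{lem:ray}, its average payment given $i$ is therefore at most $h_i$.

The average revenue of the auction is thus at most $\bar h+32N/k$.
By Lemma \ref{lem:menu}, its worst-case regret in the original units is at least $\tau\omega/128-2N/k$.
Since $\omega\ge\sqrt\gamma/12$, letting $k\to\infty$ completes the proof. \qed

\end{document}
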